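# The Exact Memorization Limit of Fixed-Feature Masked Diffusion Models on Random Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion language model (MDLM) that has memorized its training set can recognize a training sequence from a few tokens in random positions. A single dense layer can already do this when the cue is long enough. We determine how much better any linear readout of $N$ data-independent features can do, a class that includes random-feature networks of every depth.

The data are $M$ uniformly random binary sequences of length $L$. We take $N=L^{\nu+o(1)}$ features and cues of $k=L^{\kappa+o(1)}$ tokens, where $\nu\ge1$, $0<\kappa<1$, and $\nu+\kappa$ is not an integer. We prove that the expected training cross-entropy, optimized over all feature maps and all weights, is asymptotically the conditional entropy of a bit sent through a Gaussian channel with signal-to-noise ratio
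$$\frac1M\max_p\ \min\Big\{N,\binom{L-1}{p}\Big\}\Big(\frac kL\Big)^p .$$
No regularity of the features and no bound on the weights is assumed. A Hebbian rule on monomials attains the optimum.

For $M$ a fixed power of $L$, it follows that any polynomial number of fixed features leaves a training loss polynomial in $L$. A memorizing model has loss at most $\log M$, and an autoregressive readout reaches that value with $M$ fixed features.

## 1. Introduction

MDLMs generate a sequence by predicting masked tokens from the visible ones (Austin et al., 2021; Sahoo et al., 2024; Shi et al., 2024). An autoregressive (AR) model sees each training token in one context, whereas an MDLM sees it in exponentially many. Experiments suggest that this matters for memorization. MDLMs tolerate more repetitions of their data (Prabhudesai et al., 2025) and leak less under prefix prompts (Luo et al., 2026), although other masks can expose more (Wang and Asokan, 2026).

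Elgorni and Lucibello (2026) studied MDLMs as associative memories. They found that a realistic network recovers training images from 5% of their tokens. They then analyzed the linear score model (LSM), a single dense layer, with the replica method, and found that it retrieves random patterns from a finite fraction of their tokens. Random-feature and deeper denoisers were left open. Their work raises a basic question: how short a cue can a larger model use, and does size alone lead to full memorization?

Without masking, the answer for a linear readout is classical. Any $N$ features in general position store $2N$ random labels (Cover, 1965; Gardner, 1988), so the choice of features is irrelevant. With masking, each pattern becomes a cloud of cues and the choice matters. Capacity theories for such clouds start from a given geometry or group representation (Chung et al., 2018; Farrell et al., 2022). Exact results for continuous diffusion concern specific random-feature ensembles with the square loss (George et al., 2025; Bonnaire et al., 2025; Kim and Lee, 2026).

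The closest mathematical work is on self-supervised learning. HaoChen et al. (2021) and Zhai et al. (2024) relate good features to the top eigenspace of an augmentation operator. The sum of its leading eigenvalues, which governs our answer, appears in Zhai et al. as the largest possible "ratio trace". Related dimension arguments limit what fixed features can learn (Kamath et al., 2020; Ghorbani et al., 2021). These results concern the approximation of a target function. They do not bound the training cross-entropy of a readout that has many more weights than patterns.

We compute this training loss, optimized over all feature maps, for random binary data and polynomially related sizes. To our knowledge, not even its exponent was known. The material is arranged as follows.

- Sections 2 and 3 define the loss and the class of models.
- Section 4 gives the exact optimal cross-entropy at a given cue length, outside an exceptional set of exponents.
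- Section 5 deduces the optimal MDLM loss, a range in which the LSM is optimal, and a lower bound on the training time of kernel models.
- Section 6 compares these limits with AR models and with learned features.

Complete proofs are in the appendices.

## 2. Masked Diffusion Language Models

The training set consists of $M$ independent uniform sequences in $\{\pm1\}^L$. At time $t$ each token is masked with probability $t$, and the mask is written as $0$. We put
$$\rho=1-t,\qquad k=\rho L,$$
so that $k$ is the typical number of visible tokens.

Fix an output position $i$. Let $y_\mu$ be the $i$-th token of sequence $\mu$, and let $\xi^\mu\in\{\pm1\}^{L-1}$ be its other tokens. A *cue* $z\in\{0,\pm1\}^{L-1}$ for pattern $\mu$ keeps each entry of $\xi^\mu$ independently with probability $\rho$. We write $\hat{\mathbb E}_\rho$ for the average over a uniform $\mu$ and a cue for it, and $\mathbb E$ for the average over the training set.

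A denoiser provides a logit $f_i(z)$ and predicts $+1$ with probability $\sigma(f_i(z))$, where $\sigma$ is the logistic function. Let $\ell(x)=\log(1+e^{-x})$. The factor $1/t$ in the usual MDLM objective cancels the probability that position $i$ is masked. The training loss per sequence is therefore
$$\mathcal L=\sum_{i=1}^L\int_0^1 d\rho\ \hat{\mathbb E}_\rho\,\ell\big(y_\mu f_i(z)\big). \tag{1}$$

This is the AR loss averaged over all orders of the positions (Ou et al., 2025). By the chain rule, its infimum over all denoisers is the entropy of the empirical distribution, which is at most $\log M$. We say that a model approaching this value has *fully memorized* the data.

## 3. The Fixed-Feature Score Model

A **fixed-feature score model** has logits
$$f_i(z)=w_i\cdot\phi_i(z),\qquad \phi_i:\{0,\pm1\}^{L-1}\to\mathbb R^N .$$
The maps $\phi_i$ are arbitrary, and may be random, provided they are independent of the training set. The weights $w_i$ may depend on the training set in any way.

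The LSM is the case $\phi_i(z)=z$. Adding its mask weights and bias gives $N=2L-1$. Other examples are a frozen deep network with a trained last layer, and a network with $N$ parameters linearized at initialization.

The best cross-entropy that a map $\phi$ allows at one noise level is
$$\mathcal R_\rho(\phi)=\mathbb E\ \inf_{w\in\mathbb R^N}\hat{\mathbb E}_\rho\,\ell\big(y_\mu\,w\cdot\phi(z)\big).$$
We bound it separately for each $\rho$. Our lower bounds therefore also cover features and weights that depend on $t$.

## 4. Capacity Analysis

We let $L\to\infty$ with
$$N=L^{\nu+o(1)},\qquad k=L^{\kappa+o(1)},\qquad \nu\ge1,\quad 0<\kappa<1,\quad \nu+\kappa\notin\mathbb Z. \tag{2}$$
Define
$$N_p=\min\Big\{N,\binom{L-1}{p}\Big\},\qquad \Lambda_p=N_p\,\rho^p,\qquad \Lambda=\max_{p\ge0}\Lambda_p .$$
For fixed $p$, the exponent of $\Lambda_p$ is $\min(\nu,p)-(1-\kappa)p$. Under (2) it has the unique maximizer
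$$d=\lfloor\nu+\kappa\rfloor .$$

With $Z\sim\mathcal N(0,1)$, let
$$H(\gamma)=\mathbb E_Z\,\ell\big(2\gamma+2\sqrt\gamma\,Z\big),\qquad H(\infty)=0.$$
This is the entropy of a uniform sign $y$ given $\sqrt\gamma\,y+Z$.

**Theorem 1.** *Assume (2) and $\Lambda/M\to\gamma\in[0,\infty]$. Then*
$$\inf_{\phi}\ \mathcal R_\rho(\phi)\longrightarrow H(\gamma),$$
*where the infimum is over all maps into $\mathbb R^N$. The limit is attained by any family $\mathcal A$ of $N_d$ subsets of size $d$, with the logit*
$$f(z)=\frac2M\sum_{\mu=1}^M y_\mu\sum_{A\in\mathcal A}\xi^\mu_A\,z_A,\qquad z_A=\prod_{j\in A}z_j . \tag{3}$$

Equation (3) is the higher-order Hebbian rule of dense associative memories (Baldi and Venkatesh, 1987; Krotov and Hopfield, 2016). Its analysis is a standard signal-to-noise calculation. The content of the theorem is that no other fixed features and no other weights improve on it.

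The capacity $\Lambda$ grows with $N$ in steps. For an integer $p\ge1$ and $p<\nu<p+1-\kappa$, it equals $(1+o(1))k^p/p!$. Across this whole range, polynomially many extra features bring no gain at leading order. For $p+1-\kappa<\nu<p+1$, it equals $N\rho^{p+1}$.

We outline the lower bound, which is proved in Appendices A–D. Let $h$ be the binary entropy in nats. Then
$$\ell(x)=\max_{0\le a\le1}\{h(a)-ax\}. \tag{4}$$
Any numbers $a_\mu(z)\in[0,1]$ with $\hat{\mathbb E}_\rho[a_\mu y_\mu\phi]=0$ thus certify that the loss is at least $\hat{\mathbb E}_\rho\,h(a_\mu)$ for every $w$. We build such a certificate, up to a harmless error, in three steps.

1. We reweight the features so that no single cue has too much influence.
2. We write an approximate certificate as a function of the crosstalk from the other patterns. Its entropy is close to $H(\gamma)$.
3. We correct it using batches of patterns. This is needed because the weights are unbounded, so an error that merely tends to zero could be exploited.

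## 5. Retrieval from Short Cues

### 5.1 Above Capacity

When $M\gg\Lambda$, a readout that does no worse than a fair coin must behave like one, even on cues from its own training set.

**Corollary 2.** *Assume (2) and $\Lambda/M\to0$. Let $f=w\cdot\phi$, with data-dependent $w$, satisfy $\mathbb E\hat{\mathbb E}_\rho\,\ell(y_\mu f)\le\log2+o(1)$. Then $\sigma(f(z))\to1/2$ in probability on a random training cue.*

### 5.2 The Optimal Training Loss

Now take
$$N=L^{\nu+o(1)},\qquad M=L^{\beta+o(1)},\qquad \nu\ge1,\quad 0<\beta<\nu. \tag{5}$$
The cue length at which $\Lambda$ reaches $M$ is
$$k_*=L\min_{p\ge1}\Big(\frac M{N_p}\Big)^{1/p}=L^{\kappa_*+o(1)},\qquad \kappa_*=\min\Big\{\frac{\beta}{\lfloor\nu\rfloor},\ 1-\frac{\nu-\beta}{\lfloor\nu\rfloor+1}\Big\}. \tag{6}$$
Let $\mathcal L^*=\inf_{(\phi_i)}\mathbb E\inf_{(w_i)}\mathcal L$ be the best training loss with $N$ fixed features per position.

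**Theorem 3.** *Under (5), $\mathcal L^*=L^{\kappa_*+o(1)}$. If the two terms defining $\kappa_*$ differ, then with $d=\lfloor\nu+\kappa_*\rfloor$,*
$$\mathcal L^*=(1+o(1))\,k_*\int_0^\infty H(s^d)\,ds .$$
*In that case the optimum is attained by (3), whose weights do not depend on $t$.*

Since $\kappa_*>0$ for every $\nu$, a polynomial number of fixed features never fully memorizes $L^\beta$ random sequences. About $\log_2M$ tokens identify a pattern, but these models need about $k_*$.

**Corollary 4.** *Let $M=L^{\beta+o(1)}$ with $0<\beta<1$. The expected optimal training loss of the LSM is*
$$\Big(\log2+\frac{\pi^2}{24}+o(1)\Big)M .$$
*For every fixed $\delta>0$, no model with $N\le L^{2-\beta-\delta}$ fixed features does better at leading order.*

In this range the minimal model of Elgorni and Lucibello is thus optimal, even against much wider random-feature networks.

### 5.3 Infinite Width and Training Time

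With infinitely many features, the norm of the weights takes the place of $N$.

**Corollary 5.** *Let $M=L^{\beta+o(1)}$, $\nu\ge1$ and $0<\beta<\nu$. Let the $\phi_i$ be data-independent maps into the unit ball of a Hilbert space. Any data-dependent weights with $\|w_i\|^2\le2L^\nu$ satisfy $\mathbb E\mathcal L\ge L^{\kappa_*-o(1)}$.*

*This applies after at most $L^\nu$ steps of gradient descent on the loss of each position, started at zero, with step sizes at most one and arbitrary minibatches of cues.*

For these normalized kernel models, full memorization takes superpolynomial time.

## 6. Autoregressive Models and Learned Features

The obstruction disappears if we give up either random masking or fixed features.

An AR model with the same kind of readout sees at most $M$ distinct training prefixes at each position. Take $N=M$ and choose the feature vectors of all prefixes in general position. Those of the training prefixes are linearly independent, so their logits can be set freely. The infimum of the AR training loss is then the entropy of the empirical distribution.

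An MDLM can instead use one attention layer with $M$ learned keys, as in a modern Hopfield network (Ramsauer et al., 2021):
$$p(x_i=+1\mid z)=\frac{\sum_\mu e^{\theta\,\xi^\mu\cdot z}\,\mathbb 1\{y_\mu=1\}}{\sum_\mu e^{\theta\,\xi^\mu\cdot z}} .$$
On training cues this converges to the empirical conditional as $\theta\to\infty$. For $M=L^{\beta+o(1)}$ with $\beta>0$, we obtain the following comparison.

| Model | Trained parameters | Best training loss |
|---|---|---|
| AR, fixed features | $ML$ | at most $\log M$ |
| MDLM, learned keys | $O(ML)$ | at most $\log M$ |
| MDLM, fixed features | any polynomial in $L$ | $L^{\Omega(1)}$ |

## 7. Conclusions

For random binary data and the scaling (2), the best cross-entropy of a fixed-feature MDLM depends on the single ratio $\Lambda/M$, and a Hebbian rule attains it. Full memorization at polynomial size requires features that depend on the data. This complements recent work on continuous diffusion that describes how feature learning produces memorization (arXiv:2612.49947).

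Our results concern cross-entropy. They do not bound the accuracy of greedy decoding with arbitrary weights, or the probability of copying a pattern when generating from scratch. They also do not cover the proportional regime $M\asymp N$. Natural next steps are the exact constant when $\nu+\kappa$ is an integer, larger vocabularies, and structured data.

## Appendix A. The Masking Operator

In Appendices A–D we assume (2), fix $\gamma\in(0,\infty)$ and $\varepsilon\in(0,1/4)$, and suppose that $\Lambda\le\gamma M$. We prove that, uniformly in $\phi$,
$$\mathcal R_\rho(\phi)\ge H(\gamma)-3\varepsilon-o(1). \tag{A.1}$$
Since $H$ is continuous, this gives the lower bound in Theorem 1. Random features are handled by conditioning on them.

### A.1 Notation

All statements are for large $L$. The constant $c>0$ depends only on $\nu,\kappa$ and may decrease from line to line. Other constants may depend on the fixed parameters, but never on the features. A quantity is *negligible* if it is $L^{-\omega(1)}$. We write $\hat{\mathbb E}=\hat{\mathbb E}_\rho$ and $R=N/\varepsilon$.

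We often use hypercontractivity (O'Donnell, 2014): a polynomial $g$ of degree $j$ in independent uniform signs satisfies $\|g\|_q\le(q-1)^{j/2}\|g\|_2$ for $q\ge2$.

Put $\bar\Lambda_p=k^p$ for $p\le\nu$ and $\bar\Lambda_p=N\rho^p$ for $p>\nu$. Then $\Lambda_p\le\bar\Lambda_p$ and $\bar\Lambda_d=L^{o(1)}\Lambda$. Because $d$ is the unique maximizer of the exponent,
$$\sum_{p\ne d}\bar\Lambda_p\le L^{-c}\Lambda,\qquad k^{d-1}\le L^{-c}\Lambda,\qquad (1+k\rho)^{d/2}\le L^{-c}\Lambda. \tag{A.2}$$
The second bound is the term $p=d-1$ of the first. The third follows from the second if $d\ge2$, and from $\Lambda=kL^{o(1)}$ if $d=1$. The term $p=0$ shows that $\Lambda$ and $M$ are at least $L^c$.

Let $\pi$ be the law of a cue from a fresh pattern. Its entries are independent, equal to $0$ with probability $1-\rho$, and otherwise uniform signs. We write $\mathbb E_z$ for averages under $\pi$, $z'$ for an independent copy, and $|z|$ for the number of nonzero entries. The law of a cue for pattern $\mu$ has density
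$$\delta_\mu(z)=\prod_j(1+\xi^\mu_jz_j)=\sum_A\xi^\mu_Az_A$$
with respect to $\pi$. Hence $\hat{\mathbb E}\,g_\mu=\frac1M\sum_\mu\mathbb E_z[\delta_\mu g_\mu]$.

We identify kernels with operators on $L^2(\pi)$. Let $P_p$ be the projection onto the span of the $z_A$ with $|A|=p$. The $z_A$ are orthogonal with $\|z_A\|^2=\rho^{|A|}$, so
$$T_p(z,z'):=\sum_{|A|=p}z_Az'_A=\rho^pP_p(z,z'),\qquad T:=\sum_pT_p=\mathbb E\,[\delta_\mu\otimes\delta_\mu].$$
By (A.2), the sum of the $N$ largest eigenvalues of $T$ is $(1+o(1))\Lambda$.

We write $K\odot G$ for the pointwise product of kernels, and $\langle K,G\rangle=\mathbb E_{z,z'}[K(z,z')G(z,z')]$ for their Hilbert–Schmidt inner product.

### A.2 Three Estimates

Call a kernel $K$ *admissible* if $0\preceq K\preceq I$ and $K(z,z)\le R$ for all $z$.

**Lemma A.1.** *If $K$ is admissible, then $|K(z,z')|\le R$, $\langle K,K\rangle\le R$ and $\langle K,T_p\rangle\le\Lambda_p/\varepsilon$. If also $G\succeq0$ and $G(z,z)\le1$ for all $z$, then $K\odot G$ is admissible.*

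*Proof.* The first two bounds follow from positivity and $\operatorname{Tr}K^2\le\operatorname{Tr}K\le R$. The third follows from $\operatorname{Tr}(KP_p)\le\min(\operatorname{Tr}K,\operatorname{Tr}P_p)$. The Schur product theorem gives $0\preceq K\odot G\preceq I\odot G$, and $I\odot G$ is multiplication by $G(z,z)$. ∎

**Lemma A.2.** *We have $|T_d(z,z')|\le L^d$ everywhere, and $|T_d(z,z')|\le L^{-c}\Lambda$ outside a set of negligible probability.*

*Proof.* The first bound counts the terms. The number $s$ of positions visible in both cues is binomial with mean at most $k\rho$. Given these positions, $T_d$ is a polynomial of degree $d$ in uniform signs, with mean square $\binom sd$. Hypercontractivity gives $\|T_d\|_q=O_q((1+k\rho)^{d/2})$ for every fixed $q$. Now apply (A.2) and Markov's inequality. ∎

**Lemma A.3.** *Let $0\preceq G\preceq P_d$ and $Y(z)=(\rho^dG(z,z))^{1/2}$. Then $\operatorname{Var}_zY=O(k^{d-1})$.*

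*Proof.* The function $Y$ is the norm of a contraction applied to the vector $(z_A)_{|A|=d}$. Hence $Y(z)=\max_{b\in\mathcal B}\sum_Ab_Az_A$ for a compact subset $\mathcal B$ of the unit ball. Take $b$ optimal at $z$, and let $z^{(j)}$ be $z$ with its $j$-th entry resampled as $z'_j$. Then
$$\big(Y(z)-Y(z^{(j)})\big)_+^2\le(z_j-z'_j)^2\Big(\sum_{A\ni j}b_Az_{A\setminus j}\Big)^2\le4|z|^{d-1}\sum_{A\ni j}b_A^2 .$$
The sum over $j$ is at most $4d|z|^{d-1}$. By the Efron–Stein inequality (Boucheron et al., 2013), its expectation bounds the variance. ∎

## Appendix B. Flattening the Features

Call $\psi$ *isotropic* if $\mathbb E_z[\psi\psi^\top]=I_N$, and *flat* if also $\|\psi(z)\|^2\le R$ for all $z$. Rescaling vectors to control their leverage is a known device (Forster, 2002; Cohen et al., 2015). We need a version that also controls a second quadratic form, which itself depends on the rescaling.

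**Lemma B.1.** *Let $\Gamma(\psi)\succeq0$ be an $N\times N$ matrix that depends continuously on the isotropic map $\psi$. Suppose that any $N$ of the vectors $\phi(z)$ are linearly independent. Then there is a flat $\psi$ such that $\mathcal R_\rho(\psi)\le\mathcal R_\rho(\phi)+2\varepsilon$ and*
$$\psi(z)^\top\Gamma(\psi)\,\psi(z)\le\varepsilon^{-1}\big(\operatorname{Tr}\Gamma(\psi)+L^{-1}\big)\quad\text{for all }z. \tag{B.1}$$

*Proof.* Let $\Omega$ be the compact convex set of functions $\omega(z)\in[0,1]$ with $\mathbb E_z\omega\ge1/2$. Every atom of $\pi$ has mass at most $(1-\rho)^{L-1}<1/(2N)$. Each $\omega\in\Omega$ is therefore positive at $N$ or more points, and $\Sigma_\omega=\mathbb E_z[\omega^2\phi\phi^\top]$ is invertible. The map $\psi_\omega=\omega\,\Sigma_\omega^{-1/2}\phi$ is isotropic and continuous in $\omega$. Set
$$s_\omega(z)=\varepsilon\,\psi_\omega(z)^\top\Big(\frac{I_N}N+\frac{\Gamma(\psi_\omega)}{\operatorname{Tr}\Gamma(\psi_\omega)+L^{-1}}\Big)\psi_\omega(z).$$
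Then $\mathbb E_zs_\omega\le2\varepsilon$. By compactness, $s_\omega(z)\le B\,\omega(z)$ for some finite $B$, which may depend on $\phi$ and $L$.

With $\tau=1/(1+B)$, the map $\omega\mapsto(1-\tau)\omega+\tau(1-s_\omega)$ sends $\Omega$ continuously into itself. Brouwer's theorem gives a fixed point, at which $\omega=1-s_\omega$. In particular $s_\omega\le1$, which proves flatness and (B.1) for $\psi=\psi_\omega$.

The maps $\psi$ and $\omega\phi$ produce the same logits. Convexity gives $\ell(\omega x)\le\ell(x)+(1-\omega)\log2$, and $\mathbb E\hat{\mathbb E}(1-\omega)=\mathbb E_zs_\omega\le2\varepsilon$. This proves the bound on the loss. ∎

The function $\mathcal R_\rho$ is a finite average of infima of continuous functions, so it is upper semicontinuous in $\phi$. It therefore suffices to prove (A.1) on the dense set of maps covered by Lemma B.1. We will choose $\Gamma$ in Section D.2.

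## Appendix C. An Approximate Certificate

### C.1 The Scalar Profile

**Lemma C.1.** *There are $\eta>0$ and a trigonometric polynomial $F:\mathbb R\to[2\eta,1-2\eta]$ such that*
$$\mathbb E_Z(F+F')(\sqrt\gamma Z)=0,\qquad \mathbb E_Z\,h\big(F(\sqrt\gamma Z)\big)\ge H(\gamma)-\varepsilon .$$

Here a trigonometric polynomial is a finite sum $\sum_\theta\hat F(\theta)e^{\mathrm i\theta x}$ with real frequencies.

*Proof.* By Gaussian integration by parts, the first expectation equals $\Phi(F)=\mathbb E_Z[(1+Z/\sqrt\gamma)F(\sqrt\gamma Z)]$.

Let $F_*(x)=\sigma(-2\gamma-2x)$ and $u=\gamma+\sqrt\gamma Z$. The product of $\sigma(-2u)$ and the density of $u$ is even, so $\mathbb E_Z[u\,\sigma(-2u)]=0$. This gives $\Phi(F_*)=0$. The maximizer in (4) is $\sigma(-x)$, so it also gives $\mathbb E_Zh(F_*(\sqrt\gamma Z))=H(\gamma)$.

Every measurable function with values in $[0,1]$ is a limit, in Gaussian $L^2$, of trigonometric polynomials with values in compact subsets of $(0,1)$. To see this, periodize, take Fejér means, and shrink toward $1/2$. Approximating $F_*$ in this way makes $\Phi$ small and the entropy close to $H(\gamma)$. Approximating the indicators of $\{x>-\gamma\}$ and $\{x<-\gamma\}$ gives two fixed polynomials on which $\Phi$ has opposite signs. Mixing in a small amount of one of them makes $\Phi$ exactly zero. ∎

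Put
$$F_j=\mathbb E_ZF^{(j)}(\sqrt\gamma Z)=\sum_\theta\hat F(\theta)(\mathrm i\theta)^je^{-\gamma\theta^2/2}.$$
Then $F_1=-F_0$, and $|F_j|$ grows at most exponentially in $j$.

### C.2 The Crosstalk Field

Let $\psi$ be isotropic, and let $\Pi(z,z')=\psi(z)\cdot\psi(z')$ be the projection onto the span of its coordinates. Set
$$V=P_d\,\Pi\,P_d,\qquad Q=V(V+L^{-1}I)^{-1}.$$
Then $0\preceq Q\preceq P_d$ and $\operatorname{rank}Q\le N_d$. Summing over the nonzero eigenvalues $v$ of $V$ gives
$$\|\Pi(P_d-Q)\|_{\rm HS}^2=\sum_v\frac{vL^{-2}}{(v+L^{-1})^2}\le\frac{N_d}L. \tag{C.1}$$

Let $Q^2$ denote the operator square, and define
$$Y(z)^2=\rho^dQ^2(z,z),\qquad \chi(z)=\min\Big\{1,\frac{\sqrt\Lambda}{Y(z)}\Big\},\qquad x_\mu(z)=\frac{y_\mu}M\,\chi(z)\,(Q\delta_\mu)(z),$$
with $\chi=1$ where $Y=0$. The fields $x_\mu$ are independent and symmetric. Each $x_\mu(z)$ is a polynomial of degree $d+1$ in $(y_\mu,\xi^\mu)$. Their covariance kernel is $C/M$, where
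$$C(z,z')=\frac{\rho^d}M\chi(z)\chi(z')Q^2(z,z'),\qquad C(z,z)\le\gamma,\qquad C\preceq\frac1M(\chi\otimes\chi)\odot T_d. \tag{C.2}$$

**Lemma C.2.** *For every admissible $K$ and every $j\ge1$, we have $\langle K\odot C^{\odot j},T\rangle\le\gamma^jL^{-c}\Lambda$.*

*Proof.* The kernel $K\odot(C/\gamma)^{\odot(j-1)}$ is admissible, so it suffices to take $j=1$. Since $K\odot C/\gamma$ is admissible, Lemma A.1 and (A.2) handle all the $T_p$ with $p\ne d$. It remains to bound $\langle K\odot C,T_d\rangle$.

Suppose that $d>\nu$. Then $\Lambda=N\rho^d$, and Cauchy–Schwarz gives
$$\mathbb E_{z,z'}|K(z,z')C(z,z')|\le\sqrt R\cdot\frac{\rho^d\sqrt N}M=O(1).$$
Lemma A.2 gives the claim, because all three kernels are polynomially bounded on the exceptional set.

Suppose that $d\le\nu$. Then $\Lambda=k^dL^{o(1)}$. By (C.2), the quantity is at most $M^{-1}\langle K',T_d\odot T_d\rangle$, where $K'=K\odot(\chi\otimes\chi)$ is admissible. Expand $T_d\odot T_d$ over pairs $A,A'$ of sets of size $d$. The disjoint pairs contribute $\binom{2d}dT_{2d}$. The remaining pairs form a positive semidefinite kernel with trace
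$$\sum_{A\cap A'\ne\emptyset}\rho^{|A\cup A'|}=O(k^{2d-1}).$$
The total is $O(\Lambda+k^{2d-1})/M\le L^{-c}\Lambda$. ∎

### C.3 Range and Entropy

Let $J=\lceil\log L/\sqrt{\log\log L}\rceil$. Then $e^{O(J)}=L^{o(1)}$, while $e^{O(J)}/J!$ is negligible. Define
$$a_\mu(z)=\sum_{j=0}^JF_j\,y_\mu^j\,S_j^\mu(z),\qquad S^\mu_j=\sum_{\substack{\mathcal I\subset[M]\setminus\{\mu\}\\|\mathcal I|=j}}\ \prod_{\lambda\in\mathcal I}x_\lambda .$$
Note that $a_\mu$ does not depend on $\xi^\mu$. The $S_j^\mu$ are orthogonal for different $j$. Their second-moment kernel is $\binom{M-1}jM^{-j}C^{\odot j}$, whose prefactor is at most $1/j!$. In particular $\mathbb E\,a_\mu(z)^2=O(1)$.

**Lemma C.3.** *There are random variables $\tilde a_\mu(z)\in[2\eta,1-2\eta]$ with the following properties, uniformly in $\mu$ and $z$. First, $a_\mu(z)=\tilde a_\mu(z)+o(1)$ outside an event of negligible probability. Second, $\mathbb E\,h(\tilde a_\mu(z))\ge H(\gamma)-\varepsilon-o(1)$.*

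*Proof.* Fix $z$. The terms with $j>J$ omitted from $a_\mu$ have total mean square at most $\sum_{j>J}F_j^2\gamma^j/j!$, which is negligible. Restoring them gives
$$\sum_\theta\hat F(\theta)\,e^{-\gamma\theta^2/2}\prod_{\lambda\ne\mu}(1+\mathrm i\theta y_\mu x_\lambda).$$

Hypercontractivity gives $\|x_\lambda(z)\|_q=O_q(M^{-1/2})$. Hence $\sum_{\lambda\ne\mu}|x_\lambda|^3$ and, by independence, $\sum_{\lambda\ne\mu}x_\lambda^2-C(z,z)$ both have $L^q$ norm $O_q(M^{-1/2})$. Outside an event of negligible probability, both are at most $M^{-1/4}$ in absolute value. With $X=y_\mu\sum_{\lambda\ne\mu}x_\lambda$, the product then equals $\exp(\mathrm i\theta X+\theta^2C(z,z)/2+o(1))$. This proves the first property for
$$\tilde a_\mu(z)=\mathbb E_Z\,F\big(X+\sqrt{\gamma-C(z,z)}\,Z\big).$$

By concavity, $h(\tilde a_\mu)\ge\mathbb E_Z(h\circ F)(X+\sqrt{\gamma-C(z,z)}Z)$. The function $h\circ F$ has bounded derivatives. Lindeberg's replacement argument therefore lets us replace $X$ by $\mathcal N(0,C(z,z))$, with error $O(M^{-1/2})$. Lemma C.1 gives the second property. ∎

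### C.4 The Residual

Fix an integer $D\ge d$, to be chosen later, and let $\tilde\delta_\mu=\sum_{|A|\le D}\xi^\mu_Az_A$. Define
$$r=\frac1M\sum_\mu y_\mu\,\mathbb E_z[\tilde\delta_\mu\,a_\mu\,\psi]\in\mathbb R^N .$$

**Lemma C.4.** *If $\psi$ is flat, then $\mathbb E\|r\|^2\le L^{-c}$.*

*Proof.* The kernel $\Pi$ is admissible. A random function $g$ with second-moment kernel $G$ satisfies
$$\mathbb E\|\mathbb E_z[g\psi]\|^2=\mathbb E\|\Pi g\|^2=\langle\Pi,G\rangle .$$
We expand $a_\mu$ in $j$. For $j\ge1$ we also split $\tilde\delta_\mu=1+(\tilde\delta_\mu-1)$. This produces three kinds of terms.

*(i) The term $j=0$ together with the constant part of $j=1$.* Since $F_1=-F_0$, their sum is
$$g=\frac{F_0}M\sum_\mu y_\mu\Big[\tilde\delta_\mu-\big(1-M^{-1}\big)\chi\,Q\delta_\mu\Big].$$
The bracket equals
$$(\tilde\delta_\mu-P_d\delta_\mu)+(P_d-Q)\delta_\mu+(1-\chi)Q\delta_\mu+M^{-1}\chi\,Q\delta_\mu .$$
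By Lemma A.1 and (C.1), the projections of these four pieces have mean squared norms at most
$$\varepsilon^{-1}\sum_{p\ne d}\Lambda_p,\qquad \frac\Lambda L,\qquad \mathbb E_z(Y-\sqrt\Lambda)_+^2,\qquad \frac\Lambda{M^2}.$$
Since $\mathbb E_zY^2\le\Lambda$, the third is at most $\operatorname{Var}_zY$. By Lemma A.3 and (A.2), all four are at most $L^{-c}\Lambda$. The signs $y_\mu$ make the summands orthogonal, so $\mathbb E\|\Pi g\|^2=O(L^{-c}\Lambda/M)=O(L^{-c})$.

*(ii) The constant part for $j\ge2$.* Here $g=\frac{F_j}M\sum_\mu y_\mu^{j+1}S^\mu_j$. Jensen's inequality and (C.2) give
$$\mathbb E\|\Pi g\|^2\le\frac{F_j^2}{j!}\langle\Pi,C^{\odot j}\rangle\le\frac{F_j^2}{j!\,M}\big\langle\Pi\odot(\chi\otimes\chi)\odot C^{\odot(j-1)},\,T\big\rangle .$$
By Lemma C.2, this is at most $F_j^2\gamma^jL^{-c}/j!$.

*(iii) The nonconstant part for $j\ge1$.* Here
$$g=\frac{F_j}M\sum_{\mu,\mathcal I}y_\mu^{j+1}(\tilde\delta_\mu-1)\prod_{\lambda\in\mathcal I}x_\lambda .$$
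Each summand is centered in every pattern of $\mathcal I\cup\{\mu\}$. Two summands are thus orthogonal unless these sets coincide, and each set occurs $j+1$ times. By Lemma C.2,
$$\mathbb E\|\Pi g\|^2\le\frac{(j+1)F_j^2}{j!\,M}\langle\Pi\odot C^{\odot j},T\rangle\le\frac{(j+1)F_j^2\gamma^{j+1}}{j!}L^{-c}.$$

The square roots of these bounds are summable in $j$. The triangle inequality completes the proof. ∎

## Appendix D. Correcting the Certificate

We remove the residual by successive corrections on independent batches. This follows the idea of the golfing scheme of Gross (2011).

### D.1 Batches Contract the Residual

For a set $\mathcal M$ of $M'=ML^{-o(1)}$ patterns, define the symmetric matrix
$$U=I_N-\frac1{M'}\sum_{\mu\in\mathcal M}\mathbb E_z[\delta_\mu\psi\psi^\top].$$
Let $\tilde U$ be the same matrix with $\tilde\delta_\mu$ in place of $\delta_\mu$.

**Lemma D.1.** *Let $\psi$ be flat. Then $\|\mathbb EU^2\|\le L^{o(1)}$. For $m$ disjoint batches of size $M'$,*
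$$\mathbb E\|U_m\cdots U_1\|_{\rm HS}^2\le NL^{-cm}.$$
*Both bounds also hold for $\tilde U$.*

*Proof.* Let $G_A=\mathbb E_z[z_A\psi\psi^\top]$ and $\mathcal T_p(X)=\sum_{|A|=p}G_AXG_A$. Since $G_\emptyset=I_N$,
$$\mathbb E[UXU]=\frac1{M'}\sum_{p\ge1}\mathcal T_p(X). \tag{D.1}$$
For $\tilde U$ the sum stops at $p=D$.

Let $v$ be a unit vector and $f=v\cdot\psi$, so that $\mathbb E_zf^2=1$ and $f^2\le R$. Bessel's inequality for the $z_A$ gives
$$v^\top\mathcal T_p(I)v=\sum_{|A|=p}\|\mathbb E_z[z_Af\psi]\|^2\le\rho^p\,\mathbb E_z\big[f^2\|\psi\|^2\big]\le R\rho^p .$$
Bessel's inequality for the coordinates of $\psi$ bounds the same sum by $\mathbb E_z[|z|^pf^2]$. For $p\le\nu$ this is $O(k^p)$, because $|z|>2k$ has negligible probability. Thus $\|\mathcal T_p(I)\|=O(\bar\Lambda_p)$ uniformly in $p$. Together with (A.2), this proves the first bound.

The map $\mathcal T_p$ is self-adjoint for the Hilbert–Schmidt inner product. Cauchy–Schwarz gives
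$$|\langle X,\mathcal T_pX\rangle|=\Big|\sum_{|A|=p}\langle G_AX,XG_A\rangle\Big|\le\|\mathcal T_p(I)\|\,\|X\|_{\rm HS}^2 .$$
By (A.2), the levels $p\ne d$ have total norm at most $L^{-c}\Lambda$. For the level $d$ we use
$$\langle X,\mathcal T_dX\rangle=\mathbb E_{z,z'}\Big[T_d(z,z')\big(\psi(z)^\top X\psi(z')\big)^2\Big].$$
The squared factor has mean $\|X\|_{\rm HS}^2$ and is at most $R^2\|X\|_{\rm HS}^2$. By Lemma A.2, $\mathcal T_d$ also has norm at most $L^{-c}\Lambda$.

The map (D.1) therefore has norm at most $L^{-c}$. Applying it $m$ times to $I_N$ and taking the trace gives the second bound. ∎

**Lemma D.2.** *There is a constant $\zeta=\zeta(\nu,\kappa)$ such that, for flat $\psi$ and with probability $1-o(1)$,*
$$\|v\|\le L^\zeta\,\hat{\mathbb E}|v\cdot\psi|\qquad\text{for all }v\in\mathbb R^N .$$

*Proof.* Choose a constant $m_0$ with $NL^{-cm_0}\le1/L$, and take $m_0$ disjoint batches of size $\lfloor M/m_0\rfloor$. By Lemma D.1, $\|U_{m_0}\cdots U_1\|\le1/2$ with probability $1-o(1)$. Moreover,
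$$v-U_{m_0}\cdots U_1v=\sum_{s=1}^{m_0}U_{m_0}\cdots U_{s+1}(I_N-U_s)v .$$
Flatness gives $\|U_s\|\le R$ and $\|(I_N-U_s)v\|\le2m_0\sqrt R\,\hat{\mathbb E}|v\cdot\psi|$. The claim follows with $\zeta=\nu m_0+1$. ∎

### D.2 The Correction

Fix an integer $m$. Form $J+2$ disjoint groups of patterns, each made of $m$ disjoint batches of size $M'=\lfloor M/(m(J+2))\rfloor$. Let $\tilde U_{b,s}$ be the matrix of batch $s$ in group $b$.

Expand $r$ in monomials of the data bits. Each monomial involves at most $J+1$ patterns, so it misses some group. Assign it to the first group that it misses. This gives an orthogonal decomposition $r=\sum_br_{b,0}$ in which $r_{b,0}$ is independent of group $b$. Define
$$r_{b,s}=\tilde U_{b,s}\,r_{b,s-1},\qquad u_\mu(z)=\frac M{M'}\,y_\mu\;r_{b,s-1}\cdot\psi(z)\quad\text{for }\mu\text{ in batch }(b,s).$$
Set $u_\mu=0$ for the leftover patterns, and put $\bar a_\mu=a_\mu-u_\mu$. Like $a_\mu$, the function $\bar a_\mu$ does not depend on $\xi^\mu$. The corrections telescope:
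$$\frac1M\sum_\mu y_\mu\mathbb E_z[\tilde\delta_\mu\bar a_\mu\psi]=r-\sum_{b,s}(I_N-\tilde U_{b,s})\,r_{b,s-1}=\sum_br_{b,m}. \tag{D.2}$$

This construction makes sense for every isotropic $\psi$, and all its ingredients are continuous in $\psi$. We can therefore apply Lemma B.1 with
$$\Gamma(\psi)=\sum_b\sum_{s=0}^{m-1}\mathbb E\big[r_{b,s}r_{b,s}^\top\big].$$
From now on, $\psi$ is the flat map that the lemma provides. It does not depend on the realization of the data.

Lemmas C.4 and D.1 and independence give
$$\operatorname{Tr}\Gamma\le L^{-c},\qquad \mathbb E\|r_{b,m}\|^2\le NL^{-cm}. \tag{D.3}$$
By (B.1), it follows that $\mathbb E\,u_\mu(z)^2\le L^{-c}$ for *every* $z$. The variable $u_\mu(z)$ is a polynomial of degree $O(J)$ in the data bits. By hypercontractivity, its $L^q$ norm is at most $L^{-c/2+o(1)}$ for each fixed $q$. Combining this with Lemma C.3, we find that uniformly in $\mu$ and $z$,
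$$\bar a_\mu(z)=\tilde a_\mu(z)+o(1)\quad\text{outside an event of negligible probability.} \tag{D.4}$$

### D.3 Proof of (A.1)

Let $a^*_\mu(z)$ be $\bar a_\mu(z)$ clipped to $[\eta,1-\eta]$. Neither function depends on $\xi^\mu$, so in any expectation involving only these functions, a training cue can be replaced by an independent $z\sim\pi$. Thus (D.4) and Lemma C.3 give
$$\mathbb E\hat{\mathbb E}\,h(a^*_\mu)\ge H(\gamma)-\varepsilon-o(1). \tag{D.5}$$

The vector $\hat{\mathbb E}[a^*_\mu y_\mu\psi]$ differs from (D.2) in two ways.

- *Clipping.* We have $\mathbb E\,\bar a_\mu(z)^2=O(1)$. By (D.4) and Cauchy–Schwarz, $\sqrt R\,\mathbb E\hat{\mathbb E}|a^*_\mu-\bar a_\mu|$ is negligible.
- *Truncation.* Averaging first over $\xi^\mu$ and using Bessel's inequality gives
$$\mathbb E\big\|\mathbb E_z[(\delta_\mu-\tilde\delta_\mu)\bar a_\mu\psi]\big\|^2\le\rho^DR\ \mathbb E\,\mathbb E_z\bar a_\mu^2=O(\rho^DR).$$

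In view of (D.3), we can choose the constants $m$ and $D$ so large that $\mathbb E\|\hat{\mathbb E}[a^*_\mu y_\mu\psi]\|\le L^{-\zeta-2}$. Markov's inequality and Lemma D.2 then show that, with probability $1-o(1)$,
$$\big|\hat{\mathbb E}[a^*_\mu y_\mu f]\big|\le L^{-1}\,\hat{\mathbb E}|f|\qquad\text{for all }f=v\cdot\psi .$$

On this event, apply (4) with $a=a^*_\mu-L^{-1}\operatorname{sign}(y_\mu f)$. For every $f$ we get
$$\hat{\mathbb E}\,\ell(y_\mu f)\ge\hat{\mathbb E}\,h(a^*_\mu)-O(L^{-1})-\hat{\mathbb E}[a^*_\mu y_\mu f]+L^{-1}\hat{\mathbb E}|f|\ge\hat{\mathbb E}\,h(a^*_\mu)-O(L^{-1}).$$
The loss is nonnegative and $h$ is bounded, so (D.5) gives $\mathcal R_\rho(\psi)\ge H(\gamma)-\varepsilon-o(1)$. With Lemma B.1, this proves (A.1). ∎

## Appendix E. Hebbian Weights and the Integrated Loss

### E.1 End of the Proof of Theorem 1

Use the logit (3). Condition on pattern $\mu$ and a cue for it. Let $X$ count the sets of $\mathcal A$ that are fully visible, and put $g=X/M$. Then
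$$y_\mu f(z)=2(g+W),$$
where $W$ is a sum of $M-1$ independent, identically distributed centered polynomials of degree $d+1$. Its variance is $g(1-1/M)$.

Hypercontractivity gives $\|W\|_q=O_q(\sqrt g)$. We also have
$$\ell(2g+2W)\le e^{-g}+(1+2|W|)\,\mathbb 1\{|W|>g/2\}.$$
Therefore
$$\mathbb E_W\,\ell(2g+2W)=O\big((1+g)^{-2}\big). \tag{E.1}$$
If $g\to\gamma<\infty$ and $M\to\infty$, Lyapunov's central limit theorem and uniform integrability show that this expectation tends to $H(\gamma)$.

The count $X$ has mean $\Lambda_d$ and variance at most
$$\Delta=\sum_{\substack{A,A'\in\mathcal A\\A\cap A'\ne\emptyset}}\rho^{|A\cup A'|}=O(\Lambda_dk^{d-1}).$$
By (A.2), $X/\Lambda\to1$ in probability. With (E.1), the expected loss of (3) thus tends to $H(\gamma)$, including when $\gamma=\infty$. ∎

### E.2 Proof of Theorem 3

Suppose first that the two terms in (6) differ, which is equivalent to $\nu+\kappa_*\notin\mathbb Z$. Substitute $\rho=sk_*/L$ in (1). For each fixed $s>0$, condition (2) holds and $\Lambda=\Lambda_d=s^dM$ for large $L$. We have
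$$\frac{\mathcal L^*}{k_*}\ge\int_0^{L/k_*}\inf_\phi\mathcal R_{sk_*/L}(\phi)\,ds .$$
Theorem 1 and Fatou's lemma give the lower bound.

For the upper bound, use (3) at every position. By Section E.1, its expected loss at $\rho=sk_*/L$ is bounded and tends to $H(s^d)$. It remains to control large $s$. Janson's inequality (Janson, 1990) states that
$$\mathbb P(X\le\Lambda_d/2)\le\exp\big(-\Lambda_d^2/(8\Delta)\big).$$
The ratio $\Lambda_d/k^{d-1}$ increases with $\rho$ and is at least $L^c$ at $s=1$. This probability is thus negligible, uniformly for $1\le s\le L/k_*$. By (E.1), the expected loss in this range is $O(s^{-2d})$ plus a negligible term. Dominated convergence gives the upper bound, and shows that the limiting integral is finite.

If the two terms in (6) coincide, then $\nu$ is not an integer. Replacing $\nu$ by $\nu\pm\delta$, for small $\delta>0$, removes the tie and preserves (5). The value $\mathcal L^*$ is nonincreasing in $N$, and $\kappa_*$ is continuous in $\nu$. Letting $\delta\to0$ gives $\mathcal L^*=L^{\kappa_*+o(1)}$. ∎

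### E.3 Proofs of the Corollaries

*Corollary 2.* Let
$$\varphi(x)=\tfrac12\ell(x)+\tfrac12\ell(0)-\ell(x/2)=\tfrac12\log\cosh(x/2)-\log\cosh(x/4).$$
This function is even, vanishes at zero, and is strictly increasing in $|x|$. Theorem 1 gives $\mathbb E\hat{\mathbb E}\,\ell(y_\mu f/2)\ge\log2-o(1)$. Hence $\mathbb E\hat{\mathbb E}\,\varphi(f)\to0$, and $f(z)\to0$ in probability. ∎

*Corollary 4.* For $N\ge L-1$ and $1\le\nu<2-\beta$, we have $d=1$ and $k_*=(1+o(1))M$. The logit (3) is then an LSM. Smaller $N$ are covered by monotonicity.

It remains to evaluate the integral in Theorem 3. The variable $\gamma+\sqrt\gamma Z$ has the law of Brownian motion with unit drift at time $\gamma$. Its expected total occupation density at $x$ is $\min(1,e^{2x})$. Therefore
$$\int_0^\infty H(\gamma)\,d\gamma=\int_0^\infty\ell(2x)\,dx+\int_{-\infty}^0e^{2x}\ell(2x)\,dx=\frac{\pi^2}{24}+\log2 .\qquad∎$$

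*Corollary 5.* There are finitely many cues, so we may take the Hilbert space to be finite-dimensional. Choose $\nu'>\nu$ with no tie in (6), and put $N=\lceil L^{\nu'}\rceil$. Let $G$ have $N$ rows and independent $\mathcal N(0,1/N)$ entries, independent of everything else. Then
$$\mathbb E_G\big(Gw\cdot G\phi(z)-w\cdot\phi(z)\big)^2\le2\|w\|^2/N\to0 .$$
Since $\ell$ is 1-Lipschitz, $\mathbb E\hat{\mathbb E}_\rho\,\ell(y_\mu w\cdot\phi)\ge\mathbb E_G\,\mathcal R_\rho(G\phi)-o(1)$. The lower-bound argument of Section E.2 now applies with $\nu'$ in place of $\nu$. Letting $\nu'\downarrow\nu$ proves the first claim.

A gradient step adds to $w$ an average of vectors $\sigma(-y_\mu w\cdot\phi)\,y_\mu\phi$, multiplied by a step size at most one. Since $x\sigma(-x)\le1/2$ for all $x$, each step increases $\|w\|^2$ by at most $2$. ∎

## References

- Austin, J., Johnson, D. D., Ho, J., Tarlow, D., van den Berg, R. (2021). Structured denoising diffusion models in discrete state-spaces. NeurIPS.
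- Baldi, P., Venkatesh, S. S. (1987). Number of stable points for spin-glasses and neural networks of higher orders. Phys. Rev. Lett. 58.
- Bonnaire, T., Urfin, R., Biroli, G., Mézard, M. (2025). Why diffusion models don't memorize. arXiv:2505.17638.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chung, S., Lee, D. D., Sompolinsky, H. (2018). Classification and geometry of general perceptual manifolds. Phys. Rev. X 8.
- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., Sidford, A. (2015). Uniform sampling for matrix approximation. ITCS.
- Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. 14.
- Elgorni, F., Lucibello, C. (2026). A minimal masked diffusion language model as an associative memory. arXiv:2611.36479.
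- Farrell, M., Bordelon, B., Trivedi, S., Pehlevan, C. (2022). Capacity of group-invariant linear readouts from equivariant representations. arXiv:2110.07472.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65.
- Gardner, E. (1988). The space of interactions in neural network models. J. Phys. A 21.
- George, A. J., Veiga, R., Macris, N. (2025). Denoising score matching with random features. arXiv:2502.00336.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. (2021). Linearized two-layers neural networks in high dimension. Ann. Statist. 49.
- Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory 57.
- HaoChen, J. Z., Wei, C., Gaidon, A., Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS.
- Janson, S. (1990). Poisson approximation for large deviations. Random Struct. Algorithms 1.
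- Kamath, P., Montasser, O., Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT.
- Kim, G., Lee, S. (2026). Memorization and malign generalization in conditional diffusion models with random features. arXiv:2610.11288.
- Krotov, D., Hopfield, J. J. (2016). Dense associative memory for pattern recognition. NeurIPS.
- Luo, X., Yu, W., Li, Q., Bjerva, J. (2026). Characterizing memorization in diffusion language models. arXiv:2603.02333.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Ou, J., et al. (2025). Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR.
- Prabhudesai, M., et al. (2025). Diffusion beats autoregressive in data-constrained settings. arXiv:2507.15857.
- Ramsauer, H., et al. (2021). Hopfield networks is all you need. ICLR.
- Sahoo, S. S., et al. (2024). Simple and effective masked diffusion language models. NeurIPS.
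- Shi, J., Han, K., Wang, Z., Doucet, A., Titsias, M. K. (2024). Simplified and generalized masked diffusion for discrete data. NeurIPS.
- *Understanding generalization and memorization in diffusion models through feature learning*. arXiv:2612.49947.
- Wang, Y., Asokan, N. (2026). Extracting training data from diffusion language models via infilling. arXiv:2605.24173.
- Zhai, R., Liu, B., Risteski, A., Kolter, Z., Ravikumar, P. (2024). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. ICLR; arXiv:2306.00788.
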